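\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[font=footnotesize]{caption}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\renewcommand{\paragraph}[1]{\par\vspace{0.8em}\noindent{\bfseries #1.}}

\title{A Short Proof of Conciseness for PSD Probability Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
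\noindent A probability model is useful for inference when it can describe a complicated density with few components. For Gaussian positive semi-definite (PSD) models this is guaranteed by the main theorem of Rudi and Ciliberto: a sum of squares of bounded Sobolev functions of order $\beta$ in $d$ variables can be approximated within $\eps$ in $L^2$ using $O(\eps^{-d/\beta}(\log\frac1\eps)^{d/2})$ base points. We give a one-page proof of this theorem, which also removes the logarithm. Taylor's formula and an elementary limit replace the reproducing kernel Hilbert spaces, projections and sampling inequalities of the original argument. The proof covers every real $\beta>0$ and every bounded Lipschitz domain. A separate variant recovers the bandwidth and the norm bound of the original construction, again with $O(\eps^{-d/\beta})$ base points.
\end{abstract}

\section{Introduction}

Probabilistic inference calls for models that are non-negative, easy to multiply and integrate, and small. Gaussian PSD models \cite{MBR20,RC21} have the first two properties by construction. The third is the main result of Rudi and Ciliberto \cite[Thm.~6]{RC21}, who bound the number of base points needed to approximate a smooth density.

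Their proof has two parts. First, each function in a sum-of-squares decomposition of the density is smoothed, and its norm in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel is estimated. Second, the smoothed model is projected onto finitely many Gaussians. Most of the difficulty is in the second part. It needs a sampling inequality of Rieger and Zwicknagl \cite{RZ10} for functions with scattered zeros, with constants that are explicit in the order of differentiation. That order, the fill distance of the base points and the bandwidth must then be balanced against the RKHS norm. Later work builds on this analysis to treat sampling \cite{MBR22}, stochastic differential equations \cite{RSR23}, filtering \cite{CCGR24} and imputation \cite{BCR26}. For instance, \cite[Thm.~5.1]{BCR26} is a version with random base points. We know of no shorter proof of the approximation theorem in this literature.

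In this paper we show that the second part can be replaced by two observations: $i)$ on a bounded set, a function whose frequencies are at most a small multiple of $n$ is exponentially close to its Taylor polynomial of degree $n-1$; $ii)$ every such polynomial is a limit of linear combinations of $n^d$ Gaussians. The number of Gaussians stays fixed along the limit, so its speed of convergence never has to be estimated. Table~\ref{tab:summary} compares the arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{rcccc}
 & \bfseries RKHS & \bfseries Sampling & \bfseries Base & \bfseries Norm\\
 & \bfseries Projection & \bfseries Inequality & \bfseries Points & \bfseries Bound\\
\midrule
\cite[Thm.~6]{RC21} & used & used & $O(\eps^{-d/\beta}(\log\frac1\eps)^{d/2})$ & in the proof\\[0.3em]
Thm.~\ref{thm:main} & not used & not used & $O(\eps^{-d/\beta})$ & no\\[0.3em]
Thm.~\ref{thm:trace} & not used & not used & $O(\eps^{-d/\beta})$ & yes
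\end{tabular}
\caption{Tools and conclusions of the three constructions. All of them start by extending the target to $\R^d$ and removing its high frequencies.}
\label{tab:summary}
\end{table}

\paragraph{Contributions} This paper provides:
\begin{enumerate}[label={\em \roman*)}]
\item An elementary proof of \cite[Thm.~6]{RC21}, under the same hypotheses and without the logarithmic factor (Sec.~\ref{sec:main}). The whole argument is in Appendix~\ref{app:main}. Beyond basic Fourier analysis it uses only Stein's extension theorem, which \cite{RC21} uses as well.
\item A variant that also controls the norm of the model (Sec.~\ref{sec:trace}). It is not needed for $i)$.
\end{enumerate}

\paragraph{Origin of the ideas} The ingredients come from linear approximation theory, and the closest earlier work is by Mhaskar \cite{M96}. He obtains the rate $m^{-\beta/d}$ for networks with $m$ units by passing from Sobolev functions to polynomials, and from polynomials to finite differences of the activation (see also \cite{CB08}, and \cite{LMX26} for a recent refinement). We follow the same plan. That equally spaced Gaussians become polynomials after an exponential change of variable was observed by Platte and Driscoll \cite{PD05}. Polynomial limits of wide kernels were studied by Driscoll and Fornberg \cite{DF02}. The fast polynomial approximation of band-limited functions is classical and goes back to Bernstein.

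An $L^2$ rate for linear models is not enough here, since after squaring it controls the density only in $L^1$. The approximants must also be uniformly bounded. We obtain this from a low-pass filter, and then factor a difference of squares, as in \cite[Appendix~D]{RC21}. Finally, the variant in Sec.~\ref{sec:trace} adapts the lattice scheme of Hangelbroek and Ron \cite[Sec.~2]{HR10}. Our contribution is to combine these ideas into a direct proof. We prove each step that we use.

\paragraph{Notation} We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\psd^m$ for the positive semi-definite $m\times m$ matrices, and $\widehat v(\omega)=\int v(x)e^{-2\pi i\omega\cdot x}dx$ for the Fourier transform. The set $\X\subset\R^d$ is open and bounded with Lipschitz boundary, for example $(-1,1)^d$. The letter $C$ stands for constants that depend only on $\X$, $d$ and $\beta$, and may change at each occurrence.

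\section{PSD Models}

Let $\tau>0$ and $k_\tau(y,x)=e^{-\tau|x-y|^2}$. Given a set $Y\subset\R^d$ of $m$ base points and a matrix $A\in\psd^m$ indexed by $Y$, the associated \emph{Gaussian PSD model} of dimension $m$ is
\begin{equation}
f(x\,;A,Y,\tau)=\sum_{y,y'\in Y}A_{y,y'}\,k_\tau(y,x)\,k_\tau(y',x).
\end{equation}
This is the model of \cite{RC21} with precision vector $\eta=(\tau,\dots,\tau)$. We denote by $\G(Y,\tau)$ the real linear span of the functions $k_\tau(y,\cdot)$, $y\in Y$.

\begin{remark}[Sums of squares are PSD models]\label{rem:sos}
If $g_1,\dots,g_q\in\G(Y,\tau)$ have coefficient vectors $a_1,\dots,a_q\in\R^m$ and $\lambda_1,\dots,\lambda_q\ge0$, then $\sum_j\lambda_jg_j^2=f(\cdot\,;A,Y,\tau)$ with $A=\sum_j\lambda_ja_ja_j^\top$. This matrix is positive semi-definite and has rank at most $q$.
\end{remark}

\subsection{Polynomials as limits of Gaussians}

For $n\in\N$, consider the grid of $n^d$ points
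\[
Y_n=\{0,\tfrac1n,\dots,\tfrac{n-1}n\}^d .
\]
As the Gaussians on this grid become wider, their span approaches a space of polynomials.

\begin{proposition}[Flat limit]\label{prop:flat}
Let $P$ be a real polynomial of degree less than $n$ in each variable. There are functions $g_\tau\in\G(Y_n,\tau)$, $\tau>0$, that converge to $P$ uniformly on $\X$ as $\tau\to0$.
\end{proposition}

\noindent The proof is a single substitution, given in Appendix~\ref{app:flat}.

\section{Approximation power of PSD models}

We first state the approximation theorem and then turn to the size of the approximating model. Both results concern the class of densities in \cite[Assumption~1]{RC21}. Let $W^\beta_2(\X)$ be the Sobolev space of order $\beta$ (see Appendix~\ref{app:background}), and set $\|v\|_*=\|v\|_{W^\beta_2(\X)}+\|v\|_{L^\infty(\X)}$.

\begin{assumption}\label{asm}
For some $\beta>0$ and $q\in\N$, the density $p$ can be written on $\X$ as $p=f_1^2+\dots+f_q^2$, with real functions $f_j\in W^\beta_2(\X)\cap L^\infty(\X)$. We put $M=\sum_{j=1}^q\|f_j\|_*^2$.
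\end{assumption}

\subsection{Number of base points}\label{sec:main}

Our main result is the following form of the theorem of Rudi and Ciliberto.

\begin{theorem}[Concise approximation]\label{thm:main}
Under Assumption~\ref{asm}, for every $n\in\N$ there are $\tau>0$ and $A\in\psd^{n^d}$, of rank at most $q$, such that
\begin{equation}\label{eq:main}
\|p-f(\cdot\,;A,Y_n,\tau)\|_{L^2(\X)}\le CMn^{-\beta}.
\end{equation}
Consequently, for every $\eps>0$ there is a Gaussian PSD model $p_m$ of dimension $m$ with
\[
\|p-p_m\|_{L^2(\X)}\le\eps,\qquad m=\big\lceil (CM/\eps)^{1/\beta}\big\rceil^d=O(\eps^{-d/\beta}).
\]
\end{theorem}

\noindent We prove Thm.~\ref{thm:main} in Appendix~\ref{app:proof-main}. It contains \cite[Thm.~6]{RC21}, whose bound on $m$ has the extra factor $(\log\frac1\eps)^{d/2}$. No relation between $\beta$ and $d$ is required, and the base points depend on $p$ only through their number.

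\begin{remark}[Normalization]
The mass $I=\int_\X p_m$ satisfies $|I-1|\le\operatorname{vol}(\X)^{1/2}\eps$. For small $\eps$, the PSD model $p_m/I$ is therefore a probability density on $\X$ at distance $O(\eps)$ from $p$ in $L^2(\X)$.
\end{remark}

\subsection{Norm of the model}\label{sec:trace}

Like the statement of \cite[Thm.~6]{RC21}, Thm.~\ref{thm:main} says nothing about the size of $A$, and the flat limit can make its entries very large. The construction in \cite[Appendix~D]{RC21} gives more than its statement records. It takes $\tau$ of order $\eps^{-2/\beta}/\log\frac1\eps$ and yields $\tr(AK)=O(\tau^{d/2})$, where $K=(k_\tau(y,y'))_{y,y'}$ is the kernel matrix of the base points. Such bounds matter when the model is fitted with a regularizer. We can keep both features by moving to the grid
\[
Z_n=\{y\in n^{-1}\Z^d:\operatorname{dist}(y,\X)\le1\},
\]
which has at most $Cn^d$ points.

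\begin{theorem}[Concise approximation with a norm bound]\label{thm:trace}
Let $n\in\N$ be large enough that $s=(\beta+\frac d2)\log n$ lies in $[1,n]$, and let $\tau=\pi n^2/s$. Under Assumption~\ref{asm}, there is a positive semi-definite matrix $A$, of rank at most $q$, such that
\[
\|p-f(\cdot\,;A,Z_n,\tau)\|_{L^2(\X)}\le CMn^{-\beta},\qquad \tr(AK)\le CM\tau^{d/2}.
\]
\end{theorem}

\noindent The proof, in Appendix~\ref{app:trace}, shares its first and last steps with that of Thm.~\ref{thm:main}. Taking $n$ of order $\eps^{-1/\beta}$ gives the bandwidth and norm bound of \cite{RC21} with $O(\eps^{-d/\beta})$ base points.

\section{Discussion}

We have derived the conciseness of Gaussian PSD models from polynomial approximation. The count $\eps^{-d/\beta}$ is the order of the number of coefficients of a polynomial of degree $\eps^{-1/\beta}$, and the logarithm in the earlier bound is not needed even when the norm of the model is controlled.

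\paragraph{Future Directions} Two questions remain. $i)$ Our arguments use a grid, so they do not give the learning and compression theorems \cite[Thms.~7 and~8]{RC21}, where the base points are random. It would be useful to have equally direct proofs in that setting. $ii)$ Our matrices have rank at most $q$, while a general model has about $m^2/2$ coefficients. We do not know whether higher rank allows substantially fewer base points.

\newpage
\appendix
\numberwithin{equation}{section}

\noindent{\Huge\bfseries Appendix}

\vspace{1.5em}
\noindent There are three parts.
\begin{itemize}
\item Appendix~\ref{app:background} fixes our conventions on Sobolev spaces and states the extension theorem.
\item Appendix~\ref{app:main} contains the complete proof of the main result, Thm.~\ref{thm:main}.
\item Appendix~\ref{app:trace} proves the additional result, Thm.~\ref{thm:trace}.
\end{itemize}

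\section{Definitions and background}\label{app:background}

Let $\Omega$ be $\X$ or $\R^d$. For an integer $k\ge0$, the space $W^k_r(\Omega)$ consists of the functions whose weak derivatives of order at most $k$ lie in $L^r(\Omega)$. For non-integer $\beta$, the space $W^\beta_2(\Omega)$ is defined by interpolation between $L^2(\Omega)$ and $W^{\lceil\beta\rceil}_2(\Omega)$ \cite[Ch.~7]{AF03}. On $\R^d$ we use, for all $\beta>0$, the equivalent norm
\[
\|v\|^2_{W^\beta_2(\R^d)}=\int(1+|\omega|^2)^\beta\,|\widehat v(\omega)|^2\,d\omega .
\]

\begin{proposition}[Stein's extension theorem, {\cite[Ch.~VI, Thm.~5]{S70}}]
There is a linear operator that extends real functions on $\X$ to real functions on $\R^d$ and is bounded from $W^k_r(\X)$ to $W^k_r(\R^d)$ for all integers $k\ge0$ and all $1\le r\le\infty$.
\end{proposition}

\noindent By interpolation, the same operator is bounded on $W^\beta_2$ for every $\beta>0$. Hence a function $v$ with $\|v\|_*=1$ has an extension, still denoted by $v$, with
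\begin{equation}\label{eq:ext}
\|v\|_{W^\beta_2(\R^d)}+\|v\|_{L^\infty(\R^d)}\le C.
\end{equation}

\section{Approximation of a density via polynomials}\label{app:main}

\subsection{Proof of Prop.~\ref{prop:flat}}\label{app:flat}

\begin{proof}
Put $h=2\tau/n$ and
\[
g_\tau(x)=e^{-\tau|x|^2}\,P\Big(\frac{e^{hx_1}-1}{h},\dots,\frac{e^{hx_d}-1}{h}\Big).
\]
Expanding $P$ shows that $g_\tau$ is a linear combination of the functions
\[
e^{-\tau|x|^2}e^{h\alpha\cdot x}=e^{\tau|\alpha/n|^2}\,k_\tau(\alpha/n,x),\qquad\alpha\in\{0,\dots,n-1\}^d,
\]
so $g_\tau\in\G(Y_n,\tau)$. As $\tau\to0$, we have $e^{-\tau|x|^2}\to1$ and $(e^{hx_i}-1)/h\to x_i$ uniformly on the bounded set $\X$. Hence $g_\tau\to P$ uniformly on $\X$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:proof-main}

\begin{proof}
Let $v$ be a real function with $\|v\|_*=1$. In the first three steps we find, for all sufficiently small $\tau$, a function $g\in\G(Y_n,\tau)$ with
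\begin{equation}\label{eq:goal}
\|v-g\|_{L^2(\X)}\le Cn^{-\beta},\qquad\|g\|_{L^\infty(\X)}\le C.
\end{equation}

\paragraph{Step 1. Removing the high frequencies}
Extend $v$ as in \eqref{eq:ext}. Fix a smooth even function $\chi:\R^d\to[0,1]$ that equals $1$ for $|\omega|\le\frac12$ and $0$ for $|\omega|\ge1$. Then $\chi=\widehat\kappa$ for a real Schwartz function $\kappa$. For $B>0$, let $u$ be the convolution of $v$ with $B^d\kappa(B\,\cdot)$. The function $u$ is real and continuous, and $\widehat u(\omega)=\chi(\omega/B)\,\widehat v(\omega)$ vanishes for $|\omega|\ge B$. Young's inequality, Plancherel's theorem and the Cauchy--Schwarz inequality give, in this order,
\begin{align}
\|u\|_{L^\infty(\R^d)}&\le\|\kappa\|_{L^1(\R^d)}\|v\|_{L^\infty(\R^d)}\le C,\label{eq:sup}\\
\|v-u\|^2_{L^2(\R^d)}&\le\int_{|\omega|>B/2}|\widehat v(\omega)|^2\,d\omega\le CB^{-2\beta},\label{eq:l2}\\
\|\widehat u\|_{L^1(\R^d)}&\le(2B)^{d/2}\,\|\widehat v\|_{L^2(\R^d)}\le CB^{d/2}.\label{eq:l1}
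\end{align}

\paragraph{Step 2. Taylor expansion}
Let $R=\sup_{x\in\X}|x|$ and choose $B=n/(4\pi eR)$. For $x\in\X$ and $|\omega|\le B$, the real number $t=2\pi\omega\cdot x$ satisfies $|t|\le n/(2e)$. Since $n!\ge(n/e)^n$, Taylor's formula gives
\[
\Big|e^{it}-\sum_{k<n}\frac{(it)^k}{k!}\Big|\le\frac{|t|^n}{n!}\le2^{-n}.
\]
Now $u(x)=\int\widehat u(\omega)e^{2\pi i\omega\cdot x}d\omega$. Therefore the polynomial
\[
P(x)=\operatorname{Re}\int\widehat u(\omega)\sum_{k<n}\frac{(2\pi i\,\omega\cdot x)^k}{k!}\,d\omega
\]
has degree less than $n$ and, by \eqref{eq:l1}, satisfies $\|u-P\|_{L^\infty(\X)}\le C2^{-n}n^{d/2}\le Cn^{-\beta}$.

\paragraph{Step 3. Passing to Gaussians}
By Prop.~\ref{prop:flat}, for all sufficiently small $\tau$ there is $g\in\G(Y_n,\tau)$ with $\|P-g\|_{L^\infty(\X)}\le n^{-\beta}$. Thus
\begin{equation}\label{eq:ug}
\|u-g\|_{L^\infty(\X)}\le Cn^{-\beta}.
\end{equation}
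As $\X$ has finite volume, \eqref{eq:goal} follows from \eqref{eq:sup}, \eqref{eq:l2} and \eqref{eq:ug}.

\paragraph{Step 4. Squaring}
Discard any $f_j$ that is zero, and write $p=\sum_j\lambda_jv_j^2$ with $\lambda_j=\|f_j\|_*^2$ and $v_j=f_j/\|f_j\|_*$. Choose one $\tau$ that is small enough for all the $v_j$, and let $g_j$ be the corresponding functions in \eqref{eq:goal}. By Remark~\ref{rem:sos}, $\sum_j\lambda_jg_j^2$ is a PSD model on $Y_n$ whose matrix has rank at most $q$. Moreover,
\[
\Big\|p-\sum_j\lambda_jg_j^2\Big\|_{L^2(\X)}\le\sum_j\lambda_j\,\|v_j-g_j\|_{L^2(\X)}\,\|v_j+g_j\|_{L^\infty(\X)}\le CMn^{-\beta}.
\]
This is \eqref{eq:main}. The second claim follows by taking $n=\lceil(CM/\eps)^{1/\beta}\rceil$.
\end{proof}

\section{Approximation with a norm bound}\label{app:trace}

Let $n,s,\tau$ be as in Thm.~\ref{thm:trace}, and let $\Lambda=n^{-1}\Z^d$. We use two facts about sums over $\Lambda$. The first is the Poisson summation formula \cite[Ch.~VII]{SW71}: every Schwartz function $\varphi$ satisfies $\sum_{y\in\Lambda}\varphi(y)=n^d\sum_{\ell\in\Z^d}\widehat\varphi(n\ell)$. The second is the bound
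\begin{equation}\label{eq:lattice}
\sum_{y\in\Lambda}e^{-\tau|x-y|^2/2}\le\big(1+n\sqrt{2\pi/\tau}\big)^d=(1+\sqrt{2s})^d\le Cs^{d/2},\qquad x\in\R^d.
\end{equation}
To see it, note that an interval of length $L$ contains at most $1+nL$ points of $n^{-1}\Z$. Integrating over superlevel sets, the sum over $n^{-1}\Z$ of a Gaussian of height one is at most $1$ plus $n$ times its integral. The sum in \eqref{eq:lattice} is a product of $d$ such sums.

\subsection{Proof of Thm.~\ref{thm:trace}}

\begin{proof}
Fix $c\in(0,\frac14]$, depending only on $\beta$ and $d$, with $\pi c^2(\beta+\frac d2)\le\beta$. Given a real $v$ with $\|v\|_*=1$, let $u$ be the function from Step~1 of Appendix~\ref{app:proof-main}, now with $B=cn$. Define
\[
w(\omega)=s^{-d/2}e^{\pi s|\omega|^2/n^2},\qquad a_y=\int w(\omega)\,\widehat u(\omega)\,e^{2\pi i\omega\cdot y}\,d\omega,\qquad g=\sum_{y\in Z_n}a_y\,k_\tau(y,\cdot).
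\]
The vector $a=(a_y)_{y\in Z_n}$ is real, because $u$ is real and $w$ is real and even.

\paragraph{Step 1. Approximating a plane wave}
Let $x\in\X$ and $|\omega|\le n/4$. The Fourier transform of $y\mapsto e^{2\pi i\omega\cdot y}k_\tau(y,x)$ at the point $\nu$ is $n^{-d}s^{d/2}e^{-\pi s|\omega-\nu|^2/n^2}e^{2\pi i(\omega-\nu)\cdot x}$. Poisson summation therefore gives
\[
w(\omega)\sum_{y\in\Lambda}e^{2\pi i\omega\cdot y}\,k_\tau(y,x)=\sum_{\ell\in\Z^d}e^{-\pi s(|\ell|^2+2\ell\cdot\omega/n)}\,e^{2\pi i(\omega+n\ell)\cdot x}.
\]
On the right, the term $\ell=0$ is $e^{2\pi i\omega\cdot x}$. For $\ell\ne0$ we have $|\ell|^2+2\ell\cdot\omega/n\ge|\ell|^2/2$ and $s|\ell|^2\ge s+|\ell|^2-1$. So the other terms contribute at most $Ce^{-\pi s/2}$ in absolute value.

On the left, each $y\notin Z_n$ has $|x-y|>1$, so $k_\tau(y,x)\le e^{-\tau/2}e^{-\tau|x-y|^2/2}$. Also $\tau\ge\pi s$, since $s\le n$. By \eqref{eq:lattice}, these points contribute at most $Ce^{\pi s/16-\pi s/2}$. As $7\pi/16>1$, we conclude that
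\[
\Big|e^{2\pi i\omega\cdot x}-w(\omega)\sum_{y\in Z_n}e^{2\pi i\omega\cdot y}\,k_\tau(y,x)\Big|\le Ce^{-s}=Cn^{-\beta-d/2}.
\]
Integrating against $\widehat u$ and using \eqref{eq:l1} gives \eqref{eq:ug}, and hence \eqref{eq:goal}, for this $g$.

\paragraph{Step 2. Bounding the coefficients}
The function $r\mapsto2\pi sr/n^2-\beta\log(1+r)$ is convex and vanishes at $r=0$. By the choice of $c$, its value at $r=c^2n^2$ is at most $2\beta\log n-2\beta\log(cn)=2\beta\log\frac1c$. Hence
\[
w(\omega)^2\le Cs^{-d}(1+|\omega|^2)^\beta\qquad\text{for }|\omega|\le cn.
\]
The functions $n^{-d/2}e^{2\pi i\omega\cdot y}$, $y\in\Lambda$, are orthonormal on $[-\frac n2,\frac n2]^d$, which contains the support of $\widehat u$. Bessel's inequality, the bound $|\widehat u|\le|\widehat v|$ and \eqref{eq:ext} give
\[
|a|^2\le n^d\int w(\omega)^2\,|\widehat u(\omega)|^2\,d\omega\le Cn^ds^{-d}.
\]
The matrix $K$ is symmetric with positive entries, and its row sums are at most $Cs^{d/2}$ by \eqref{eq:lattice}. The same bound holds for its operator norm, so $a^\top Ka\le Cn^ds^{-d/2}\le C\tau^{d/2}$.

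\paragraph{Step 3. Squaring}
Write $p=\sum_j\lambda_jv_j^2$ as in Step~4 of Appendix~\ref{app:proof-main}. Let $a^{(j)}$ be the vector constructed above for $v_j$, and set $A=\sum_j\lambda_j\,a^{(j)}(a^{(j)})^\top$. The inequality in that step uses only \eqref{eq:goal}, so the error is again at most $CMn^{-\beta}$. Finally,
\[
\tr(AK)=\sum_j\lambda_j\,(a^{(j)})^\top Ka^{(j)}\le CM\tau^{d/2}.\qedhere
\]
\end{proof}

\end{document}
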